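# The zero-noise limit in Bayesian inversion for non-injective linear operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate whether the posterior distribution of an infinite dimensional linear inverse problem with Gaussian noise has a limit when the operator is not injective. The prior is a fixed random series with independent coefficients. Suppose that these are scale mixtures of normal variables with bounded densities, as for Cauchy priors and Besov priors with $0<p\le 2$, and that the exact equation has a solution of finite penalty. We prove that, for every bounded operator, the posterior then converges in the Ky Fan metric to a measure on the solution set. The limit depends neither on the discretization of the data nor on the noise covariance. For Besov priors with $p>2$, for uniform priors, and for one prior with a smooth uniformly convex potential, we construct compact operators and noise levels for which no limit exists.

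## 1. Introduction

Let $\mathcal X$ be a real Banach space with a Schauder basis, $\mathcal Y$ a real Hilbert space, and $T\in L(\mathcal X,\mathcal Y)$. We consider the equation

$$Tx=y \tag{1.1}$$

with an arbitrary null space $\mathcal N(T)$. Band-limited convolution and tomography with finitely many directions are examples where both the null space and the range have infinite dimension.

In the basic model one observes $Q_ny+E_n$. Here $Q_n$ are orthogonal projectors of finite rank that converge pointwise to the identity on $\overline{\mathcal R(T)}$, and $E_n$ has distribution $N(0,\sigma_n^2Q_n)$. For a prior $\mu$ on $\mathcal X$, the Bayes formula gives the random probability measure

$$M_n(dx)\propto\exp\Big(-\frac{1}{2\sigma_n^2}\|Q_nTx-Q_ny-E_n\|^2\Big)\,\mu(dx). \tag{1.2}$$

Our question is whether $M_n$ has a limit as $n\to\infty$ and $\sigma_n\to0$. Such a limit would describe the uncertainty that remains after perfect measurements.

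For normal priors in a fixed finite dimension, the question was answered by Neubauer and Pikkarainen [17], building on [13] (see also [22]). The limit is a normal distribution on the solution set, centred at the minimum norm solution. They also posed the question for $n\to\infty$. In that case they passed to a weighted prior whose covariance shrinks to zero, and obtained concentration at a single solution. Bochkina [4] treats non-Gaussian models in finite and growing dimension, also with concentration at a point.

The contraction theory in infinite dimensions (see, e.g., [2, 12, 14, 19]) concerns injective operators, and the results on discretization invariance in [15, 16] keep the noise level fixed. Conditional measures are known in closed form for Gaussian priors [23]. For other priors in infinite dimensions, the approximation results of [7] assume regularity of the conditional measures, which is hard to verify (cf. [8]).

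One would like to say that the limit is "$\mu$ conditioned on $Tx=y$". However, conditional measures are only defined for almost every $y$. The solutions considered in regularization theory, those for which the penalty associated with $\mu$ is finite, typically form a $\mu$-null set. It turns out that the answer depends on the prior:

* For series priors whose independent coefficients are scale mixtures of normal variables with bounded densities, $M_n$ converges whenever (1.1) has a solution of finite penalty (Theorem 4.2). No weighting, no condition linking $T$ and $\mu$, and no relation between $\sigma_n$ and $n$ is needed. The limit is determined by $\mu$ and the solution set. It depends continuously on the solution, with a modulus that does not involve $T$ (Theorem 4.3).
* For Besov priors on a Hilbert space, this convergence holds for all operators if and only if $p\le2$ (Corollary 5.3). For $p>2$, two sequences of noise levels can lead to different limits for a quantity that the data do not determine.
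* Convergence can also fail when the negative log-density of the coefficients is smooth, with second derivative between two positive constants (Theorem 5.2).

To our knowledge, these results are new for non-Gaussian priors. We do not prove convergence rates.

We use a correlation inequality for Gaussian mixtures due to Sellke [21]. It extends a result of Eskenazis, Nayar, and Tkocz [10] and rests on an FKG property that appears in the work of Buchholz [6] on random surfaces. Constructing limit measures by monotonicity is classical in statistical mechanics (cf. [11]). These tools apply to symmetric measures, whereas the noise destroys the symmetry of (1.2). Our main step is to show that, for $y=0$, the posterior is never more concentrated than a certain extremal measure, and that on average it is asymptotically at least as concentrated.

The paper is organized as follows. Section 2 introduces the priors, the measurements, and the correlation inequalities. In Section 3 we construct the limit for $y=0$, and in Section 4 we treat general exact data. Section 5 contains the counterexamples.

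## 2. Preliminaries

Let $(e_j)$ be a Schauder basis of $\mathcal X$. We write $x=\sum_jx_je_j$ and $P_dx:=\sum_{j\le d}x_je_j$. Euclidean norms are denoted by $|\cdot|$. For a measure $\pi$ we put $\pi(\varphi):=\int\varphi\,d\pi$, and $\varphi\pi$ is the measure with density $\varphi$.

The set $\mathcal M(\mathcal X)$ of Borel probability measures carries the Prokhorov metric $\rho_{\rm P}$, which metrizes weak convergence. The Ky Fan distance of two $\mathcal M(\mathcal X)$-valued random variables is

$$\rho_{\rm K}(M,M'):=\inf\{\varepsilon>0:\ \mathbb P(\rho_{\rm P}(M,M')>\varepsilon)<\varepsilon\}.$$

It metrizes convergence in probability (cf. [9]). Since weak convergence is determined by countably many test functions, $\rho_{\rm K}(M_n,\pi)\to0$ holds if and only if $M_n(\varphi)\to\pi(\varphi)$ in probability for every bounded continuous $\varphi$.

**Definition 2.1. (Mixture prior).** *A measure $\mu\in\mathcal M(\mathcal X)$ is a* mixture prior *if it is the law of an almost surely convergent series $\sum_j\sqrt{s_j}\,g_je_j$, where all $s_j$ and $g_j$ are independent, $g_j\sim N(0,1)$, $s_j>0$, and $\mathbb E s_j^{-1/2}<\infty$. The $j$-th coefficient then has the density*

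$$f_j(t):=\mathbb E\big[(2\pi s_j)^{-1/2}e^{-t^2/(2s_j)}\big].$$

*The* penalty *of $\mu$ and its domain are*

$$R(x):=\sum_j\ln\frac{f_j(0)}{f_j(x_j)},\qquad \mathcal D:=\{x\in\mathcal X:\ R(x)<\infty\}.$$

By Bernstein's theorem, a bounded even density $f$ has this form if $f(\sqrt{\cdot})$ is completely monotone. This covers Student and Cauchy densities. It also covers the *Besov priors* (cf. [16]), given by $f_j(t)\propto\exp(-|t/\gamma_j|^p)$, when $0<p\le2$. For these $R(x)=\sum_j|x_j/\gamma_j|^p$. For $p=2$, $\mathcal D$ is the Cameron–Martin space, in which the solution is assumed to lie in [17]. A prior centred at $x_0\neq0$ is handled by translation.

The function $f_j(\sqrt{\cdot})$ is positive, continuous, decreasing, and log-convex. Hence

$$f_j\big(\sqrt{a^2+b^2}\,\big)\,f_j(0)\ge f_j(a)f_j(b). \tag{2.1}$$

It follows that $R(x+h)\le2R(x)+2R(h)$, so $\mathcal D$ is a linear space. For $h\in\mathcal D$ we have $R(h-P_dh)\to0$ as $d\to\infty$ and $R(\varepsilon h)\to0$ as $\varepsilon\to0$.

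We allow more general measurements than (1.2), and normalize the noise to have identity covariance.

**Definition 2.2. (Measurement scheme).** *A* measurement scheme *for $T$ is a sequence $A_n\in L(\mathcal X,\mathbb R^{m_n})$ such that*

1. *$\mathcal N(T)\subset\mathcal N(A_n)$ for all $n$;*
2. *if $x^n\to x$ in $\mathcal X$ and $\liminf_n|A_nx^n|<\infty$, then $Tx=0$.*

Model (1.2) corresponds to $A_n=\sigma_n^{-1}Q_nT$, and noise with covariance $\Sigma_n$ corresponds to $A_n=\Sigma_n^{-1/2}Q_nT$. These are measurement schemes whenever $\sigma_n\to0$ or $\|\Sigma_n\|\to0$, respectively, because $Q_nTx^n\to Tx$.

For $B\in L(\mathcal X,\mathbb R^m)$ and $z\in\mathbb R^m$ define the probability measures

$$\mu_{B,z}(dx)\propto e^{-\frac12|Bx-z|^2}\mu(dx),\qquad \mu_B:=\mu_{B,0}.$$

If $x^\dagger$ solves (1.1) and $W_n\sim N(0,I)$ in $\mathbb R^{m_n}$, the posterior is

$$M_n:=\mu_{A_n,\,A_nx^\dagger+W_n}. \tag{2.2}$$

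It does not depend on which solution $x^\dagger$ is chosen.

We need four known results. Let $\gamma$ be a centred normal distribution on $\mathbb R^d$, and let $\varphi,\psi\ge0$ be bounded even functions with convex superlevel sets.

* *Anderson's inequality* [3]: $\gamma(\varphi(\cdot-u))\le\gamma(\varphi)$ for all $u$. Consequently $N(0,C)(\varphi)$ decreases as $C$ increases.
* *The Gaussian correlation inequality* [20]: $\gamma(\varphi\psi)\ge\gamma(\varphi)\gamma(\psi)$. Consequently $\gamma(\varphi\Psi)\le\gamma(\varphi)\gamma(\Psi)$ for convex $\Psi\ge0$. To see this, replace $\Psi$ by its even part, take $\psi=(c-\Psi)^+$, and let $c\to\infty$.
* *Prékopa's theorem* (cf. [5]): marginals of log-concave functions are log-concave.
* *The FKG inequality* [18]: suppose a probability measure on $(0,\infty)^d$ has a density $w$ with respect to a product measure, and $w(s\vee s')w(s\wedge s')\ge w(s)w(s')$. Then bounded coordinatewise increasing functions have nonnegative covariance.

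Let $\mathcal C$ be the class of bounded, continuous, even, log-concave functions $\mathcal X\to(0,\infty)$. Until the end of Section 4, $\mu$ is a mixture prior.

The first inequality below is a version of [21, Theorem 2.7]. We give the proof because it also yields the second one.

**Proposition 2.3.** *Let $B\in L(\mathcal X,\mathbb R^m)$, $z\in\mathbb R^m$, $u\in\mathcal X$, and $\varphi,\psi\in\mathcal C$. Then*

$$\mu_B(\varphi\psi)\ge\mu_B(\varphi)\,\mu_B(\psi), \tag{2.3}$$

$$\mu_{B,z}(\varphi(\cdot-u))\le\mu_B(\varphi). \tag{2.4}$$

*Proof.* We may replace $x$ and $u$ by $P_dx$ and $P_du$ in all integrands and let $d\to\infty$ afterwards, by dominated convergence. So let $\mathcal X=\mathbb R^d$. Denote by $\nu$ the law of $s=(s_1,\dots,s_d)$ and put

$$S:=\operatorname{diag}(s),\qquad K_s:=I+BSB^T,\qquad C_s:=(S^{-1}+B^TB)^{-1}.$$

Completing the square gives

$$e^{-\frac12|Bx-z|^2}N(0,S)(dx)=(\det K_s)^{-\frac12}\,\theta(s)\,N(C_sB^Tz,C_s)(dx),\qquad \theta(s):=e^{-\frac12z^TK_s^{-1}z}.$$

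If $b_i$ are the columns of $B$, then $\partial_i\partial_j\ln\det K_s=-(b_i^TK_s^{-1}b_j)^2\le0$. Thus the FKG inequality applies to $\nu_B\propto(\det K_s)^{-1/2}\nu$.

The function $\theta$ is increasing. Since $C_s$ increases with $s$, the functions $\bar\varphi(s):=N(0,C_s)(\varphi)$ and $\bar\psi(s):=N(0,C_s)(\psi)$ are decreasing. The Gaussian correlation inequality and the FKG inequality give

$$\mu_B(\varphi\psi)\ge\nu_B(\bar\varphi\bar\psi)\ge\nu_B(\bar\varphi)\nu_B(\bar\psi)=\mu_B(\varphi)\mu_B(\psi).$$

Anderson's inequality and the FKG inequality give

$$\mu_{B,z}(\varphi(\cdot-u))\le\frac{\nu_B(\theta\bar\varphi)}{\nu_B(\theta)}\le\nu_B(\bar\varphi)=\mu_B(\varphi).\qquad∎$$

## 3. Convergence analysis for the homogeneous equation

In this section $y=0$. We fix a measurement scheme and denote the posterior by $\Pi_n:=\mu_{A_n,W_n}$. Let $X_n$ be a random variable whose conditional law given $W_n$ is $\Pi_n$, and put

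$$L_n(z):=\int e^{\langle z,A_nx\rangle-\frac12|A_nx|^2}\mu(dx).$$

Although $\Pi_n$ is not symmetric, its average over the noise has exactly the form that (2.3) requires.

**Proposition 3.1.** *The law of $X_n$ is $k_n\mu$ with some $k_n\in\mathcal C$. For every closed symmetric convex set $K$,*

$$\mathbb P(X_n\in K)\ge\mu(K). \tag{3.1}$$

*Moreover, if $w_n\in\mathbb R^{m_n}$ and $|w_n|\to0$, then $\langle w_n,A_nX_n\rangle\to0$ in probability.*

*Proof.* The function $L_n$ is finite, even, and log-convex. In particular $L_n\ge L_n(0)>0$, so $1/L_n$ is bounded, continuous, even, and log-concave.

Let $\phi$ be the standard normal density on $\mathbb R^{m_n}$. The pair $(W_n,X_n)$ has the law

$$\frac{\phi(w)\,e^{\langle w,A_nx\rangle-\frac12|A_nx|^2}}{L_n(w)}\,dw\,\mu(dx)=\frac{\phi(w-A_nx)}{L_n(w)}\,dw\,\mu(dx).$$

With $Z_n:=W_n-A_nX_n$, the pair $(Z_n,X_n)$ therefore has the density $1/L_n(z+A_nx)$ with respect to $N(0,I)\otimes\mu$. Integrating over $z$, we obtain

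$$k_n(x)=\int\frac{\phi(z)}{L_n(z+A_nx)}\,dz,$$

which belongs to $\mathcal C$ by Prékopa's theorem. Now apply (2.3) with $B=0$ to $k_n$ and $e^{-c\operatorname{dist}(\cdot,K)}$, and let $c\to\infty$. This gives (3.1).

The measure $N(0,I)\otimes\mu$ is a mixture prior on $\mathbb R^{m_n}\times\mathcal X$. Applying (2.3) to it yields

$$\mathbb E\,e^{-\frac12\langle w_n,Z_n\rangle^2}\ge(1+|w_n|^2)^{-\frac12}\to1.$$

Thus $\langle w_n,Z_n\rangle\to0$ in probability. The same is true for $\langle w_n,W_n\rangle$, and the last assertion follows by subtraction. ∎

The closed symmetric convex hull of a compact set is compact. Hence (3.1) shows that the sequence $(X_n)$ is tight.

**Proposition 3.2.** *If $\ell\in\mathcal X^*$ vanishes on $\mathcal N(T)$, then $\ell(X_n)\to0$ in probability.*

*Proof.* Let $K$ be compact, symmetric, and convex, and put

$$\varepsilon_n:=\sup\{|\ell(x)|:\ x\in K,\ |A_nx|\le1\}.$$

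Then $\varepsilon_n\to0$. Otherwise, a subsequence of maximizers would converge to some $x$ with $\ell(x)\ne0$, while Definition 2.2 would give $Tx=0$.

Let $\|\cdot\|_K$ be the norm on $\operatorname{span}K$ with unit ball $K$. On this space $|\ell(x)|\le\varepsilon_n\max\{\|x\|_K,|A_nx|\}$. By the Hahn–Banach theorem, the functional $(x,A_nx)\mapsto\ell(x)$ extends to $\operatorname{span}K\times\mathbb R^{m_n}$, equipped with the maximum of the two norms, with norm at most $\varepsilon_n$. Hence there is $w_n\in\mathbb R^{m_n}$ with

$$|w_n|\le\varepsilon_n\qquad\text{and}\qquad|\ell(x)-\langle w_n,A_nx\rangle|\le\varepsilon_n\quad\text{for all }x\in K.$$

Proposition 3.1 now gives $\limsup_n\mathbb P(|\ell(X_n)|>\delta)\le1-\mu(K)$ for every $\delta>0$. The right-hand side can be made arbitrarily small. ∎

The limit will be described by the functional

$$G(\varphi):=\sup\{\mu_B(\varphi):\ m\in\mathbb N,\ B\in L(\mathcal X,\mathbb R^m),\ \mathcal N(T)\subset\mathcal N(B)\},\qquad\varphi\in\mathcal C.$$

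It depends only on $\mu$ and $\mathcal N(T)$.

**Theorem 3.3.** *There is a unique symmetric measure $\pi_0\in\mathcal M(\mathcal X)$ with $\pi_0(\varphi)=G(\varphi)$ for all $\varphi\in\mathcal C$. It is concentrated on $\mathcal N(T)$, and $\rho_{\rm K}(\Pi_n,\pi_0)\to0$ for every measurement scheme.*

*Proof.* Let $\varphi\in\mathcal C$. By (2.4), every realization of the noise satisfies

$$\Pi_n(\varphi(\cdot-u))\le\mu_{A_n}(\varphi)\le G(\varphi)\qquad\text{for all }u\in\mathcal X. \tag{3.2}$$

For a lower bound, fix $B$ vanishing on $\mathcal N(T)$ and put $\beta(x):=e^{-|Bx|^2/2}\le1$. By Proposition 3.1 and (2.3),

$$\mathbb E\,\Pi_n(\varphi)\ge\mu(k_n\varphi\beta)=\mu(\beta)\,\mu_B(k_n\varphi)\ge\mu(\beta)\,\mu_B(k_n)\,\mu_B(\varphi)=\mathbb E[\beta(X_n)]\,\mu_B(\varphi).$$

Proposition 3.2 shows that $\mathbb E\beta(X_n)\to1$. Taking the supremum over $B$ and using (3.2), we obtain

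$$\mathbb E\,\Pi_n(\varphi)\to G(\varphi). \tag{3.3}$$

Next, the laws of the $\Pi_n$ are tight on $\mathcal M(\mathcal X)$. Indeed, choose compact symmetric convex sets $K_i$ with $\mu(K_i)\ge1-\varepsilon4^{-i}$. By (3.1) and Markov's inequality, $\Pi_n$ lies with probability at least $1-\varepsilon$ in the compact set $\{\pi:\ \pi(K_i)\ge1-2^{-i}\text{ for all }i\}$.

Let the random measure $\Pi$ be a limit in distribution of a subsequence. The inequalities (3.2) define a closed subset of $\mathcal M(\mathcal X)$, so $\Pi$ satisfies them almost surely. Together with (3.3), this gives $\Pi(\varphi)=G(\varphi)$ almost surely for each $\varphi\in\mathcal C$.

Fix $\ell\in\mathcal X^*\setminus\{0\}$ and let $\lambda$ be the image of $\Pi$ under $\ell$. Almost surely, for all $i\in\mathbb N$ and $a\in\mathbb R$,

$$\int e^{-i(t-a)^2}\lambda(dt)\le G(e^{-i\ell^2}),$$

with equality at $a=0$. The derivative with respect to $a$ vanishes at this maximum. Hence

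$$\int e^{-it^2}\lambda(dt)=G(e^{-i\ell^2}),\qquad\int te^{-it^2}\lambda(dt)=0,\qquad i\in\mathbb N.$$

By the Stone–Weierstrass theorem, the functions $e^{-it^2}$, $i\in\mathbb N$, span a dense subspace of the even functions in $C_0(\mathbb R)$. Multiplying by $te^{-t^2}$, we see that the functions $te^{-it^2}$ do the same for the odd functions. Therefore $\lambda$ is symmetric and is determined by $G$ and $\ell$.

We apply this to the countably many finite rational combinations of coordinate functionals. Their laws determine a measure on $\mathcal X$. Thus $\Pi$ almost surely equals a symmetric measure $\pi_0$ that is determined by $G$. The same argument gives the uniqueness assertion.

All subsequential limits coincide and are deterministic, so $\Pi_n\to\pi_0$ in probability. Finally, $\mathcal N(T)$ is the common kernel of countably many functionals, and Proposition 3.2 gives $\pi_0(\mathcal N(T))=1$. ∎

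## 4. Convergence analysis for general exact data

A nonzero solution is treated by translating the prior. Call $h\in\mathcal X$ *finite* if $h=P_dh$ for some $d$. In that case the image of $\mu$ under $x\mapsto x-h$ is $q_h\mu$, where

$$q_h(x):=\prod_j\frac{f_j(x_j+h_j)}{f_j(x_j)}$$

is continuous. We need estimates for $q_h$ that do not depend on the measurements.

**Proposition 4.1.** *Let $h,h'$ be finite, and let $k\in\mathcal C$ with $\mu(k)=1$. Then, for all $a,c>0$,*

$$q_hq_{-h}\ge e^{-2R(h)},\qquad\mu(kq_h)\le1,\qquad\mu(k\,|q_h-q_{h'}|)\le4R(h-h')^{\frac12}, \tag{4.1}$$

$$\mu\big(k\,q_h\mathbf 1_{\{q_h>a\}}\big)\le3R(h/c)+e^{c^2/2}a^{-\frac12}, \tag{4.2}$$

$$\mu\big(k\,q_h\,\|\cdot+h\|^2\big)\le5\,\mu(\|\cdot\|^2). \tag{4.3}$$

*Proof.* The Cauchy–Schwarz inequality gives $f_j(x_j+h_j)f_j(x_j-h_j)\ge f_j\big((x_j^2+h_j^2)^{1/2}\big)^2$. Together with (2.1), this proves the first inequality.

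For the others we may assume $\mathcal X=\mathbb R^d$, by replacing $k$ with $(k\circ P_d)/\mu(k\circ P_d)$ and letting $d\to\infty$. In the notation of Proposition 2.3, let $\mathsf E$ denote expectation under the probability measure $k(x)\,N(0,S)(dx)\,\nu(ds)$. Put

$$\langle x,h\rangle_s:=\sum_j\frac{x_jh_j}{s_j},\qquad|h|_s^2:=\langle h,h\rangle_s,\qquad F_h:=e^{-\langle x,h\rangle_s-\frac12|h|_s^2}.$$

Thus $F_h$ is the ratio of the densities of $N(0,S)$ at $x+h$ and at $x$. The factor $k(x)$ does not change the conditional law of $s$ given $x$. This fact and Anderson's inequality give

$$\mathsf E[F_h\,|\,x]=q_h(x),\qquad\mathsf E[F_h\,|\,s]\le1\qquad\text{for all }h\in\mathbb R^d. \tag{4.4}$$

In particular $\mu(kq_h)\le1$. Similarly, by (2.1),

$$\mathsf E\big[e^{-\frac12|g|_s^2}\,\big|\,x\big]=\prod_j\frac{f_j\big((x_j^2+g_j^2)^{1/2}\big)}{f_j(x_j)}\ge e^{-R(g)},\qquad g\in\mathbb R^d.$$

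Since $\min\{1,t\}\le3(1-e^{-t/2})$ for $t\ge0$, it follows that

$$\mathsf E\min\{1,|g|_s^2\}\le3R(g). \tag{4.5}$$

Now let $g:=h'-h\ne0$, $r:=|g|_s$, and $h_\tau:=h+\tau g$. Using $|t|\le\cosh t$, we get

$$\Big|\frac{d}{d\tau}F_{h_\tau}\Big|=|\langle x+h_\tau,g\rangle_s|\,F_{h_\tau}\le r\cosh\Big(\frac{\langle x+h_\tau,g\rangle_s}{r}\Big)F_{h_\tau}=\frac{r\sqrt e}{2}\big(F_{h_\tau+g/r}+F_{h_\tau-g/r}\big).$$

By (4.4), $\mathsf E[\,|F_{h'}-F_h|\;|\,s]\le\min\{2,r\sqrt e\}\le2\min\{1,r\}$. Hence (4.5) gives $\mu(k|q_h-q_{h'}|)\le2(3R(g))^{1/2}$, which completes the proof of (4.1).

For (4.2), we split $\mathsf E[F_h\mathbf 1_{\{q_h>a\}}]$ according to whether $|h|_s>c$. On this event the contribution is at most $3R(h/c)$, by (4.4) and (4.5). On its complement we have $F_h^2=e^{|h|_s^2}F_{2h}\le e^{c^2}F_{2h}$. The event $\{q_h>a\}$ has probability at most $1/a$, so the Cauchy–Schwarz inequality gives the second term.

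For (4.3), put $m(s)^2:=N(0,S)(\|\cdot\|^2)$. The function $x\mapsto F_h\,e^{\|x+h\|/m(s)}$ is convex. The Gaussian correlation inequality therefore gives

$$\mathsf E\big[F_h\,e^{\|x+h\|/m(s)}\,\big|\,s\big]\le N(0,S)\big(e^{\|\cdot\|/m(s)}\big)\le e^{3/2}.$$

The last step is Gaussian concentration: both the mean and the Lipschitz constant of $\xi\mapsto\|S^{1/2}\xi\|$ are at most $m(s)$. Since $t^2\le e^t$ for $t\geq 0$, the left-hand side of (4.3) is at most $5\,\mathsf E\,m(s)^2$. The law of $s$ has the decreasing density $N(0,S)(k)$ with respect to $\nu$, and $m$ is increasing. By the FKG inequality, $\mathsf E\,m(s)^2\le\nu(m^2)=\mu(\|\cdot\|^2)$. ∎

By Theorem 3.3, $k_n\mu\to\pi_0$ weakly. The integrands in (4.1) are continuous and nonnegative, so these estimates also hold with $\pi_0$ in place of $k\mu$. For $h\in\mathcal D$, the sequence $q_{P_dh}$ is therefore a Cauchy sequence in $L^1(\pi_0)$. We denote its limit by $q_h$. For $h,h'\in\mathcal D$ we obtain

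$$\pi_0(q_h)\le1,\qquad\pi_0(|q_h-q_{h'}|)\le4R(h-h')^{\frac12}. \tag{4.6}$$

Moreover, $q_{-h}(x)=q_h(-x)$ and $\frac12(q_h+q_{-h})\ge e^{-R(h)}$ hold $\pi_0$-almost everywhere. Since $\pi_0$ is symmetric,

$$\pi_0(q_h\mathbf 1_K)\ge e^{-R(h)}\pi_0(K)\qquad\text{for every symmetric Borel set }K. \tag{4.7}$$

We can now prove the main result.

**Theorem 4.2.** *Let $\mu$ be a mixture prior, $T\in L(\mathcal X,\mathcal Y)$, and $y=Tx^\dagger$ with $x^\dagger\in\mathcal D$. Define $\pi_y\in\mathcal M(\mathcal X)$ by*

$$\pi_y(\varphi):=\frac{\pi_0\big(q_{x^\dagger}\,\varphi(\cdot+x^\dagger)\big)}{\pi_0(q_{x^\dagger})}. \tag{4.8}$$

*This measure is concentrated on the solution set of* (1.1) *and depends only on that set and on $\mu$. For every measurement scheme, the posterior* (2.2) *satisfies*

$$\rho_{\rm K}(M_n,\pi_y)\to0.$$

*If, in addition, $\mu(\|\cdot\|^2)<\infty$, then the mean of $M_n$ converges in probability in $\mathcal X$ to the mean of $\pi_y$.*

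*Proof.* For $h\in\mathcal X$ and continuous $\varphi$ with $|\varphi|\le1$, put

$$\Lambda_n^h(\varphi):=\frac1{L_n(W_n)}\int\varphi(x-h)\,e^{\langle W_n,A_n(x-h)\rangle-\frac12|A_n(x-h)|^2}\mu(dx).$$

Then

$$M_n(\varphi)=\frac{\Lambda_n^{x^\dagger}(\varphi(\cdot+x^\dagger))}{\Lambda_n^{x^\dagger}(1)}. \tag{4.9}$$

We claim that

$$\mathbb E\,|\Lambda_n^h(\varphi)-\pi_0(q_h\varphi)|\to0\qquad\text{for all }h\in\mathcal D. \tag{4.10}$$

If $h$ is finite, then $\Lambda_n^h(\varphi)=\Pi_n(q_h\varphi)$. Theorem 3.3 gives the convergence with $\min\{q_h,a\}$ in place of $q_h$. By (4.2) with $k=k_n$, the expected truncation error is small uniformly in $n$ if first $c$ and then $a$ are chosen large. Since $q_h\in L^1(\pi_0)$, (4.10) follows for finite $h$.

Now let $h\in\mathcal D$. For fixed $n$, dominated convergence gives $\Lambda_n^{P_dh}(\varphi)\to\Lambda_n^h(\varphi)$. By Fatou's lemma and (4.1),

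$$\mathbb E\,|\Lambda_n^h(\varphi)-\Lambda_n^{P_dh}(\varphi)|\le4R(h-P_dh)^{\frac12}.$$

This bound is independent of $n$ and tends to zero as $d\to\infty$. Together with (4.6), it proves (4.10).

By (4.7), $\pi_0(q_{x^\dagger})\ge e^{-R(x^\dagger)}>0$. Thus (4.9) and (4.10) show that $M_n\to\pi_y$ in probability. Formula (4.8) involves only $\mu$, $\mathcal N(T)$, and $x^\dagger$, and it defines a measure on $x^\dagger+\mathcal N(T)$. The choice of the solution $x^\dagger\in\mathcal D$ is irrelevant, because it does not affect $M_n$.

Finally, let $\mu(\|\cdot\|^2)<\infty$. By (4.3) and Fatou's lemma, $\mathbb E\,\Lambda_n^{x^\dagger}(\|\cdot+x^\dagger\|^2)\le5\mu(\|\cdot\|^2)$. Hence the second moments of $M_n$ are bounded in probability, and that of $\pi_y$ is finite. On a set of measures with uniformly bounded second moments, the mean is continuous from $\rho_{\rm P}$ to the norm of $\mathcal X$. This proves the last assertion. ∎

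The next theorem describes the limit. Part (a) shows that no solution of finite penalty is ruled out. For $T=0$ and Besov priors with $1\le p\le2$, it reduces to a shift inequality from [1]. Part (b) is a stability estimate for Bayesian inversion with exact data.

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, the following assertions hold.*

(a) *If $h\in\mathcal D$ and $Th=y$, then $\pi_y(h+K)\ge e^{-R(h)}\mu(K)$ for every closed symmetric convex set $K$. In particular, $h$ lies in the support of $\pi_y$.*

(b) *For all $h,h'\in\mathcal D$,*

$$\rho_{\rm P}(\pi_{Th},\pi_{Th'})\le\max\big\{\|h-h'\|,\ 4e^{R(h)}R(h-h')^{\frac12}\big\}.$$

(c) *If $\mathcal N(T)$ is finite dimensional and contained in $\mathcal D$, then $\pi_y$ has a density proportional to $e^{-R}$ with respect to Lebesgue measure on $x^\dagger+\mathcal N(T)$.*

*Proof.* (a) We use (4.8) with $x^\dagger=h$. By (4.6) and (4.7), $\pi_y(h+K)\ge e^{-R(h)}\pi_0(K)$. Passing to the limit in (3.1) gives $\pi_0(K)\ge\mu(K)$. Balls around $0$ have positive prior measure, since $\mu$ is a mixture of centred Gaussian measures.

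(b) By (4.6) and (4.7), the normalizations of $q_h\pi_0$ and $q_{h'}\pi_0$ can be coupled so that they differ with probability at most

$$\frac{\pi_0(|q_h-q_{h'}|)}{\pi_0(q_h)}\le4e^{R(h)}R(h-h')^{\frac12}.$$

Translating them by $h$ and $h'$, respectively, gives the estimate.

(c) Here $\pi_0(\mathcal D)=1$, and so $q_h(x)=e^{R(x)-R(x+h)}$ almost everywhere. For $v\in\mathcal N(T)$ we have $\Lambda_n^v(\varphi)=\Pi_n(\varphi(\cdot-v))$. By (4.10), this yields $\pi_0(q_v\varphi)=\pi_0(\varphi(\cdot-v))$, which says that $e^R\pi_0$ is translation invariant on $\mathcal N(T)$. Since $R$ is bounded on bounded subsets of $\mathcal N(T)$, this measure is locally finite, and hence a multiple of Lebesgue measure. The assertion now follows from (4.8). ∎

For a normal prior in finite dimensions, (c) is the limit found in [17, Theorem 3.1]. When the null space has infinite dimension, there is no Lebesgue measure on it, and the functional $G$ together with (4.8) replaces this formula.

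Theorem 4.2 also covers unprojected data $y+\sigma W$, where $W$ is white noise on $\mathcal Y$. Indeed, for $a,a'\in\mathcal Y$,

$$\mathbb E\big|e^{W(a)-\frac12\|a\|^2}-e^{W(a')-\frac12\|a'\|^2}\big|\le\min\{2,\|a-a'\|\}. \tag{4.11}$$

Take $a=\sigma^{-1}T(x-x^\dagger)$ and $a'=Q_ma$, and integrate with respect to $\mu$. For fixed $\sigma$, this shows that the projected posteriors converge to the unprojected one as $m\to\infty$, in total variation and in probability. Given $\sigma_n\to0$, we apply the theorem to $A_n=\sigma_n^{-1}Q_{m(n)}T$ with $m(n)$ growing sufficiently fast.

## 5. Priors for which the limit does not exist

In this section, $\mathcal X$ is an infinite dimensional Hilbert space with orthonormal basis $(e_j)$. We fix $\gamma_j>0$ with $\sum_j\gamma_j^2<\infty$. Under the prior, the normalized coordinates $u_j:=x_j/\gamma_j$ are independent with a common density $f\propto e^{-V}$, where $V:\mathbb R\to[0,\infty]$ is even and convex and $V(0)=0$. The exact solution is always $x^\dagger=0$.

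Both operators below are built from blocks $T_k\in L(\mathcal X,\mathbb R^{d_k})$ by setting

$$Tx:=(\tau_kT_kx)_{k\ge1}\in\ell^2,\qquad0<\tau_k\le2^{-k}(1+\|T_k\|)^{-1}. \tag{5.1}$$

Such an operator is compact. We let $Q_n$ be the projector onto the first $n$ blocks and consider the posterior (1.2). We write $\phi_\varepsilon$ for the density of $N(0,\varepsilon^2)$ and put $g_\varepsilon:=f*\phi_\varepsilon$.

The first result applies to $V(t)=|t|^p$ with $p>2$, and to the uniform distribution on $[-1,1]$.

**Theorem 5.1.** *Suppose that $\liminf_{t\to0}V(t)/t^2=0$. Then there are an operator* (5.1) *with $\dim\mathcal N(T)=1$ and sequences $\sigma_n,\sigma_n'\to0$ with the following property. In the Ky Fan metric, the posterior law of $u_1$ converges to $\delta_0$ for the noise levels $\sigma_n$, and to a deterministic law with a Lebesgue density for the noise levels $\sigma_n'$.*

*Proof.* Choose $0<\alpha_k\le2^{-k}$ with $V(\alpha_k)\le4^{-k}\alpha_k^2$, and put $d_k:=\lceil2^k\alpha_k^{-2}\rceil$. Then

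$$d_k\alpha_k^2\ge2^k,\qquad\sum_kd_kV(\alpha_k)<\infty. \tag{5.2}$$

Partition $\{2,3,\dots\}$ into sets $I_k$ of size $d_k$, and define $T_kx:=(u_j-\alpha_ku_1)_{j\in I_k}$. The null space of $T$ is spanned by the vector with $u_1=1$ and $u_j=\alpha_k$ for $j\in I_k$.

For noise level $\sigma$, put $\varepsilon_k:=\sigma/\tau_k$. With independent standard normal variables $\xi_j$, the posterior density of $u_1$ is

$$p_n(t)\propto f(t)\prod_{k\le n}\prod_{j\in I_k}g_{\varepsilon_k}(\alpha_kt+\varepsilon_k\xi_j). \tag{5.3}$$

First let $n$ be fixed and $\sigma\to0$. By dominated convergence, $p_n$ tends in $L^1$ to the density proportional to

$$\exp\Big(-V(t)-\sum_{k\le n}d_kV(\alpha_kt)\Big).$$

As $n\to\infty$, these functions decrease to a function that is positive near $0$, by (5.2). Hence the assertion on $\sigma_n'$ holds if $\sigma_n'$ tends to zero sufficiently fast.

Now let $\sigma_n:=\tau_n$, so that $\varepsilon_n=1$. By (5.3),

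$$\mathbb E\,\frac{p_n(t)}{p_n(0)}\le\prod_{k\le n}\beta_{\varepsilon_k}(\alpha_kt)^{d_k},\qquad\beta_\varepsilon(a):=\int\frac{\phi_\varepsilon(z)}{g_\varepsilon(z)}\,g_\varepsilon(z+a)\,dz.$$

The identity

$$\frac{g_\varepsilon(z)}{\phi_\varepsilon(z)}=\int f(u)\,e^{-u^2/(2\varepsilon^2)}\cosh(uz/\varepsilon^2)\,du$$

shows that $\phi_\varepsilon/g_\varepsilon$ is bounded, even, and log-concave, with negative derivative for $z>0$. The density $g_\varepsilon$ is also even and log-concave. Thus $\beta_\varepsilon$ is even and log-concave, and $\beta_\varepsilon\le\beta_\varepsilon(0)=1$. Moreover, $\beta_1$ is smooth and

$$\beta_1''(0)=-\int(\phi_1/g_1)'\,g_1'\,dz<0.$$

So there is $c>0$ with $\beta_1(a)\le e^{-ca^2}$ for small $|a|$. For fixed $t\ne0$ and large $n$, (5.2) gives

$$\mathbb E\,\frac{p_n(t)}{p_n(0)}\le e^{-c\,2^nt^2}\to0.$$

The density $p_n$ is log-concave. If $t>0$ and $p_n(t)\le e^{-r}p_n(0)$ with $r>0$, it follows that

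$$\int_t^\infty p_n\le\frac{t\,p_n(t)}{r}\le\frac1r\int_0^tp_n\le\frac1r.$$

The same argument applies on the negative half-line. Hence the posterior mass of $\{|u_1|>t\}$ tends to zero in probability for every $t>0$. ∎

By (5.2), small multiples of the null vector have finite penalty $\sum_jV(u_j)$, and they produce the same data as $x^\dagger=0$. For the noise levels $\sigma_n$ the posterior nevertheless rules them out. By Theorem 4.3(a), this cannot happen for a mixture prior.

One might suspect that the failure is caused only by the vanishing curvature of $V$ at zero. The next theorem shows that this is not so. Its mechanism, a recursion on a tree with an attracting cycle of length two, is familiar from antiferromagnetic spin systems (cf. [11]).

**Theorem 5.2.** *There is an even $V\in C^\infty(\mathbb R)$ with $1\le V''\le10^4$ for which there exist an operator* (5.1) *and noise levels $\sigma_n\to0$ such that $M_n$ does not converge, not even in distribution.*

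*Proof.* Let $b:=10^4$ and $t_0:=(50b)^{-1/2}$. Choose a smooth even $V$ with $V(0)=0$, $1\le V''\le b$, and

$$V''(t)=1\quad\text{for }|t|\le t_0,\qquad V''(t)=b\quad\text{for }|t|\ge2t_0.$$

Let $\mathcal U$ be the set of even functions $U$ with $U(0)=0$ and $1\le U''\le b+b^2$ in the sense of distributions. It is compact under locally uniform convergence. For $U\in\mathcal U$ define the even function $H_U$ by $H_U(0)=0$ and

$$e^{-H_U(a)}\propto\int e^{-U(t)-V(t-a)}\,dt.$$

Taking mean and variance with respect to the normalized integrand, we have

$$H_U''(a)=\mathsf E\,V''(t-a)-\operatorname{Var}V'(t-a). \tag{5.4}$$

This expression is continuous in $(U,a)$. It is at most $b$, and it is nonnegative by Prékopa's theorem. Put $\eta(U):=H_U''(0)$. For $\Delta\in\mathbb N$ define maps from $\mathcal U$ into itself by

$$\Phi_\Delta(U)(t):=V(t)+\Delta\,H_U\big(\sqrt{b/\Delta}\;t\big),\qquad\Phi(U)(t):=V(t)+\tfrac b2\,\eta(U)\,t^2.$$

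By continuity and compactness, $\eta\circ\Phi_\Delta\to\eta\circ\Phi$ uniformly on $\mathcal U$ as $\Delta\to\infty$.

We now estimate $\eta_\kappa:=\eta(V+\frac\kappa2t^2)$ for $0\le\kappa\le b^2$. The relevant density in (5.4) is proportional to $e^{-2V(t)-\kappa t^2/2}$. The Brascamp–Lieb inequality [5] states that $\operatorname{Var}\psi\le\mathsf E[\psi'^2/\Theta'']$ under a density proportional to $e^{-\Theta}$ with $\Theta''>0$. It gives $\operatorname{Var}V'\le\frac12\mathsf E\,V''$, and therefore

$$\tfrac12\,\mathsf E\,V''\le\eta_\kappa\le\mathsf E\,V''.$$

If $\kappa\le2b$, the density is bounded by $(2b/\pi)^{1/2}$. The interval $[-2t_0,2t_0]$ then has mass at most $4(25\pi)^{-1/2}<0.46$, and so $\eta_\kappa\ge0.27\,b$.

If $\kappa\ge b^2/4$, comparison with $N(0,1/\kappa)$ shows that $\{|t|>t_0\}$ has mass at most $2e^{-\kappa t_0^2/2}\le2e^{-25}$. Hence $\eta_\kappa\le1+2be^{-25}<1.01$.

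Since $\eta(\Phi(U))=\eta_\kappa$ with $\kappa=b\,\eta(U)$, we can fix $\Delta$ so large that, for all $U\in\mathcal U$,

$$\eta(U)\le2\ \Rightarrow\ \eta(\Phi_\Delta(U))\ge\tfrac b4,\qquad\eta(U)\ge\tfrac b4\ \Rightarrow\ \eta(\Phi_\Delta(U))\le2.$$

Let $U_0:=V$ and $U_{n+1}:=\Phi_\Delta(U_n)$. As $\eta(V)=\eta_0\ge b/4$, the sequence $U_n$ alternates between the disjoint compact sets $\{\eta\ge b/4\}$ and $\{\eta\le2\}$. The map that sends $U\in\mathcal U$ to the law with density proportional to $e^{-U}$ is continuous and injective. Hence the laws $\lambda_n\propto e^{-U_n}$ do not converge.

It remains to realize $\lambda_n$ as a posterior marginal. Take the infinite rooted tree in which every vertex has $\Delta$ children, and label the coordinates $u_j$ by its vertices and edges. For a vertex $v$ other than the root, let $v^-$ be its parent and $e(v)$ the edge joining them. Define

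$$T_kx:=\big(u_{e(v)}-u_v+\sqrt{b/\Delta}\;u_{v^-}\big)_{v\text{ in generation }k}.$$

Fix $n$ and let $\sigma\to0$. As in (5.3), the posterior density of the vertex variables in generations $0,\dots,n$ converges in $L^1$ to the density proportional to

$$\prod_vf(u_v)\prod_{v\ne\text{root}}f\big(u_v-\sqrt{b/\Delta}\;u_{v^-}\big).$$

Integrating out the generations $n,n-1,\dots,1$ in turn applies the map $\Phi_\Delta$ a total of $n$ times. Thus the marginal at the root is $\lambda_n$. Choose $\sigma_n\le1/n$ so small that the root marginal of $M_n$ has Ky Fan distance at most $1/n$ from $\lambda_n$. Then $M_n$ cannot converge in distribution. ∎

**Corollary 5.3.** *In the setting of this section, let $f(t)\propto e^{-|t|^p}$ with any $p\in(0,\infty)$. The posterior converges in the Ky Fan metric for every bounded linear operator, every measurement scheme, and every $x^\dagger$ with $\sum_j|x_j^\dagger/\gamma_j|^p<\infty$ if and only if $p\le2$.*

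*Proof.* For $p\le2$ this is Theorem 4.2. For $p>2$, use Theorem 5.1 with the noise level $\sigma_n$ for even $n$ and $\sigma_n'$ for odd $n$. ∎

The counterexamples are not caused by the projectors $Q_n$. The noise levels at stage $n$ depend only on $\tau_1,\dots,\tau_n$. By (4.11), the later weights can be chosen recursively so small that, at these noise levels, the projected and unprojected posteriors have Ky Fan distance at most $1/n$. The posterior for the fixed operator $T$ in white noise then has no limit as $\sigma\to0$.

Nor does any mass escape to infinity. The construction of $k_n$ in Proposition 3.1 uses only the symmetry of the prior. For convex $V$, Prékopa's theorem then shows that the averaged posterior density of $u_j$ is $f$ times an even log-concave function. Its second moment is therefore at most that of $f$, and the averaged posteriors are tight because $\sum_j\gamma_j^2<\infty$. What fails in Theorems 5.1 and 5.2 is the uniqueness of the limit.
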